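# On Safe Initializations of Gradient Descent for Over-parameterized Models: Separation and Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a wide network with one hidden layer moves a distribution of particles, each with a weight and a position. Chizat and Bach proved that, for a convex loss, this motion can only converge to a global minimizer if the initial support separates large negative weights from large positive ones. For positions in a convex body, we determine all compactly supported initializations that give this guarantee. Separation is necessary, except when a particle has exactly three parameters. In that case the support may have holes, and the guarantee holds if and only if all of them are knotted. Every other initialization fails, at all large widths, on a least-squares problem with finitely many smooth features. We also show that the guarantee is specific to one output: with two outputs, the network can converge to a non-minimizer even from zero initial weights.

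## 1 Introduction

Consider a model that averages features $\phi(\theta)$, taken in a Hilbert space $\mathcal F$, with real weights $w$. If $\mu$ is the distribution of the particles $(w,\theta)\in\Omega=\mathbb R\times\Theta$, the training objective is

$$F(\mu)=R\Big(\int w\,\phi(\theta)\,d\mu\Big)+\int |w|\,\tilde V(\theta)\,d\mu, \tag{1}$$

where $R$ is a convex loss and $\tilde V\ge0$ is an optional penalty. Gradient descent on many particles is described by the Wasserstein gradient flow of $F$.

This flow has non-optimal stationary points. Chizat and Bach [4, Thms. 3.5 and C.17] showed that it converges to none of them when the initial support *separates* $\{-r\}\times\Theta$ from $\{r\}\times\Theta$. Their condition involves neither the loss nor the features. Call an initialization *safe* if it rules out non-optimal limits for every problem (1). *Which initializations are safe?*

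Two answers are natural. Since weights can be learned, it might suffice that every position is represented. Or separation itself might be needed. The first answer is wrong in every dimension. The second is right in every dimension but one.

### 1.1 Review of previous work

**Sufficient conditions.** Conditional global convergence has been extended to ReLU networks [12] and to deeper networks [7], under assumptions that the initial support is rich enough. Petit, Poon and Peyré [9] treat vector weights and unbounded positions, starting from full support in all parameters. They suggest that, for bounded features and one output, sufficient support in $\theta$ should be enough [9, Remark 3]. We know of no converse to the theorem of [4].

**Topology of training.** Topological degree is used in [4] to propagate separation. Other invariants and obstructions of training are studied in [8, 13]. Sets with knotted holes are a classical source of examples in three-dimensional topology [6].

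**Control and interpolation.** Approximating diffeomorphisms through Lie brackets is a standard method of control theory [1]. Gradient descent, however, has no external control: its velocity is fixed by a convex loss, and most of our work consists in overcoming this constraint. For two outputs we use the convex extension theorem of [2], in the way that interpolation is used to build worst cases in [11].

### 1.2 Organization of the paper and summary of contributions

- Section 2 defines safe initializations and the holes of a support.
- In Section 3, we show that least-squares training can approximate any isotopy of the particles, away from one small ball of positions (Theorem 3.1). We then characterize safe initializations as those with no unknotted hole (Theorem 3.2).
- In Section 4, we give initializations whose safety is decided by a knot type. We also show that with two outputs the usual bounded initializations are all unsafe (Theorem 4.2).

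Proofs are in the appendices.

**Notation.** The set $\Theta\subset\mathbb R^n$, $n\ge1$, is the closure of a nonempty bounded convex open set $U$, and $d=n+1$. The direction of $w$ is called vertical, and $\ell_\theta=\mathbb R\times\{\theta\}$. For a function $g$ on $\Theta$ we write
$$\mu[g]=\int w\,g(\theta)\,d\mu,\qquad Z_g=\nabla(wg)=g\,\partial_w+w\nabla g.$$
The flow of a vector field $Y$ is $e^{tY}$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Gradient flows and their initializations

### 2.1 Problem and assumptions

We work in the setting of [4, Assumptions 3.4] with a bounded domain.

**Assumptions 2.1.** The Hilbert space $\mathcal F$ is separable, and:

1. *(loss)* $R:\mathcal F\to\mathbb R_+$ is convex, with a gradient $R'$ that is Lipschitz on bounded sets and bounded on sublevel sets;
2. *(features)* $\phi:\Theta\to\mathcal F$ and $\tilde V:\Theta\to\mathbb R_+$ have Lipschitz differentials;
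3. *(Sard and Neumann conditions)* for each $f\in\mathcal F$, the set of critical values of $\langle f,\phi\rangle+\tilde V$ has empty interior, and on $\partial\Theta$ the gradient of this function is orthogonal to all normal vectors.

An *initialization* is a probability measure $\mu_0$ on $\Omega$ with compact support $K$. We fix $r$ such that $K\subset(-r,r)\times\Theta$.

By [4, Prop. 2.5 and Lemma B.4], the Wasserstein gradient flow exists, is unique, and has the form $\mu_t=(X_t)_\#\mu_0$ with $X_t$ continuous. The trajectories of $X_t$ solve

$$\dot w\in-a_t(\theta)-\tilde V(\theta)\,\partial|w|,\qquad \dot\theta=-w\nabla a_t(\theta)-|w|\nabla\tilde V(\theta), \tag{2}$$

where $a_t=\langle R'(f_t),\phi\rangle$ and $f_t=\mu_t[\phi]$. The value $F(\mu_t)$ is nonincreasing. The network at time $t$ is the signed measure $\nu_t$ on $\Theta$ defined by $\int g\,d\nu_t=\mu_t[g]$.

A *least-squares problem* is an objective

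$$F(\mu)=\frac12\sum_{j=1}^N c_j\,(y_j-\mu[\phi_j])^2,\qquad c_j>0,\quad y_j\in\mathbb R,\quad \phi_j\in C_c^\infty(U). \tag{3}$$

It satisfies Assumptions 2.1 by Sard's theorem.

### 2.2 Safety and holes

**Definition 2.2.** An initialization is *safe* if, for every problem satisfying Assumptions 2.1, weak convergence of $\nu_t$ implies $F(\mu_t)\to\inf F$.

Weak convergence of $\nu_t$ is the hypothesis of [4, Thm. C.17]. It follows from convergence of $\mu_t$ in the Wasserstein distance $W_1$, hence also from convergence in $W_2$.

By an *isotopy* we mean the time-one map of a smooth time-dependent vector field supported in a compact subset of $\mathbb R\times U$. Isotopies form a group.

**Definition 2.3.** A *hole* of $K$ is a smoothly and properly embedded line in $\mathbb R\times U$ that avoids $K$ and coincides with a vertical line outside a compact set. It is *unknotted* if an isotopy maps it onto a vertical line.

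Thus $K$ has an unknotted hole exactly when $\Psi(K)\cap\ell_\theta=\emptyset$ for some isotopy $\Psi$ and some $\theta\in U$. As in [4], $K$ *separates* if it meets every path in $\Omega$ from $\{-r\}\times\Theta$ to $\{r\}\times\Theta$.

## 3 Characterization of safe initializations

### 3.1 General idea

A flow that converges to a non-optimal network must clear a whole vertical line in finite time. Transported back to time zero, this line becomes an unknotted hole.

Conversely, given an unknotted hole, we look for a loss that straightens it and then asks for a feature located inside it. The difficulty is that a fixed convex loss must carry out a long sequence of moves. We use a small part of the particles as *clocks*. They force the residuals of a least-squares problem to decay at prescribed exponential rates. Sums of exponentials then steer all the other particles.

### 3.2 Least-squares flows follow isotopies

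**Theorem 3.1.** *Let $\mu_0$ be an initialization. Let $B$ be an open ball, with $\bar B\subset U$, contained in the projection of $K$ on $\Theta$. Let $\Psi$ be an isotopy whose vector field is supported in $\mathbb R\times(U\setminus\bar B)$. For every $\varepsilon>0$ there is a least-squares problem such that:*

1. *$F(\mu_t)\to0$, and $X_t$ converges to a map $X_\infty$, exponentially fast and uniformly on $K$;*
2. *$\mathbb R\times B$ is invariant, and $|X_\infty-\Psi|\le\varepsilon$ on $K\setminus(\mathbb R\times B)$.*

### 3.3 Main result

**Theorem 3.2.** *An initialization is safe if and only if its support has no unknotted hole.*

*If $K$ has an unknotted hole, then for every $\varepsilon\in(0,1)$ there is a least-squares problem with $\min F=0$ for which $X_t$ converges exponentially fast, uniformly on $K$, and*
$$\lim_{t\to\infty}F(\mu_t)>(1-\varepsilon)F(\mu_0)>0 .$$
*The same problem has this property for every initialization supported in $K$ and close enough to $\mu_0$ in $W_2$.*

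These failing flows converge in $W_2$, so using $W_2$-convergence in Definition 2.2 would give the same safe initializations. The last assertion covers finite networks: if $m$ particles are drawn independently from $\mu_0$, then almost surely the gradient flow fails on this one problem for all large $m$.

**Corollary 3.3.** *If $d\ne3$, an initialization is safe if and only if its support separates. If $d=3$, separation is sufficient but not necessary.*

## 4 Case studies

### 4.1 Two plates and a pipe

Uniform positions with independent random signs as weights give the support $\{-1,1\}\times\Theta$. These two plates separate, so the initialization is safe.

Now remove a tiny ball of positions from each plate, choosing the two balls disjoint. Every position is still represented. But there is a hole through both punctures that is a graph over the $w$-axis, and such a hole is unknotted by linear interpolation of graphs. This initialization is therefore unsafe in every dimension.

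The failure comes from moving the positions. The features built in Appendix B are linearly independent, so training only the weights would reach zero loss. They are also compactly supported, and the construction applies unchanged to $\Theta=\mathbb R^n$ with bounded initial weights. Hence full support of the $\theta$-marginal is not enough in the setting of [9, Remark 3].

Next let $d=3$. Take a smoothly embedded line $\tau\subset\mathbb R\times U$ that agrees with one vertical line in the region $|w|\ge1/2$. Let $N$ be a thin closed tube around $\tau\cap\{|w|\le1\}$ that meets each plate in a disc. Remove the interiors of these discs from the plates and add the wall of the tube. The result is an annulus $\Sigma_\tau$: two plates joined by an open pipe. It never separates.

**Proposition 4.1.** *An initialization with support $\Sigma_\tau$ is safe if and only if $\tau$ is knotted.*

### 4.2 Networks with two outputs

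With two outputs, a particle is $(w,z,\theta)\in\mathbb R^2\times\Theta$ and
$$F(\mu)=R\Big(\int w\,\phi\,d\mu,\ \int z\,\phi\,d\mu\Big).$$
The flow is again well posed by [4, Prop. 2.5]. No isotopy moves the support $\{0\}\times\Theta$ off a fiber $\mathbb R^2\times\{\theta\}$, so one might expect zero initial weights to remain safe. They do not.

**Theorem 4.2.** *Let $\mu_0$ be a compactly supported probability measure on $\mathbb R^2\times\Theta$. Assume that, on some ball, its $\theta$-marginal has a density bounded above and below by positive constants. Then there are $\phi\in C_c^\infty(U;\ell^2)$ and a convex loss $R\ge0$ with Lipschitz gradient such that $\mu_t$ converges in $W_q$ for every $1\le q<2$, and*
$$\lim_{t\to\infty}F(\mu_t)>\inf F.$$

Thus [4, Thm. C.17] does not extend to vector weights. In our example the residual of the first output tends to zero like $t^{-1/2}$. It acts on a vanishing mass of particles whose first weight has size $t^{1/2}$, so these particles keep a speed of order one. They cross the region where the second output needs them too quickly to be captured. The construction does not give convergence in $W_2$, and we do not know whether that stronger hypothesis restores the guarantee.

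## 5 Conclusion

For one output, global optimality of all limits is equivalent to a topological property of the initial support. This property is separation, except in dimension three, where knotted holes are harmless. For two outputs, no condition on a compact support can play the same role. These are worst-case statements: our features depend on the initialization, and a fixed activation function may admit more safe initializations. We also leave open the case of closed manifolds such as the torus, since our clocks need a ball that the isotopy does not touch.

# Supplementary material

- Appendix A: Supports without unknotted holes are safe
- Appendix B: Steering particles with least squares
- Appendix C: Holes and knots
- Appendix D: Two outputs

## A Supports without unknotted holes are safe

The map $X_t$ need not be injective when $\tilde V\neq0$. We first show that it can still be replaced by an isotopy.

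**Lemma A.1.** *If $\operatorname{spt}\mu_T$ misses $\ell_\theta$ for some $T\ge0$ and $\theta\in U$, then $K$ has an unknotted hole.*

*Proof.* The support of $\mu_T$ is the compact set $X_T(K)$. Equation (2) is the subgradient flow of $E_t=wa_t+|w|\tilde V$. Set
$$E_t^\delta=wa_t+\sqrt{w^2+\delta^2}\,\tilde V.$$
The field $-\nabla E_t^\delta$ is locally Lipschitz and tangent to $\partial\Omega$. Its flow $X_t^\delta$ therefore consists of homeomorphisms of $\Omega$, which preserve $\mathbb R\times U$.

On $[0,T]$, both flows have vertical speed at most some $C$ independent of $\delta$. Trajectories from $K$ thus stay in $Q=[-H,H]\times\Theta$, where $H=r+CT$. On $Q$, the functions $E_t$ and $E_t^\delta$ are semiconvex with a common constant and differ by $O(\delta)$. Adding their subgradient inequalities gives, on $K$,
$$\frac d{dt}|X_t-X_t^\delta|^2\le C\big(\delta+|X_t-X_t^\delta|^2\big).$$
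By Grönwall's lemma, $X_T^\delta(K)$ misses $\ell_\theta$ for small $\delta$.

The trajectories of $X^\delta$ that end at time $T$ on $[-H,H]\times\{\theta\}$ fill a compact subset of $\mathbb R\times U$, and none starts in $K$. Multiply the field by a cutoff in $C_c^\infty(\mathbb R\times U;[0,1])$ equal to $1$ on this subset. These trajectories are unchanged, and those from $K$ still stay in $Q$. So the new image of $K$ at time $T$ misses $\ell_\theta$. Since $K$ is compact, this remains true after slightly mollifying the field. ∎

Suppose now that $\nu_t$ converges weakly. By the uniform boundedness principle, it is bounded in total variation. The family $\{\langle e,\phi\rangle:\|e\|\le1\}$ is precompact in $C(\Theta)$, so $f_t$ converges in norm to some $f$. Hence $a_t\to a=\langle R'(f),\phi\rangle$ in $C^1(\Theta)$.

The next lemma uses the invariant sets of [4, Prop. C.4] in both directions of time.

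**Lemma A.2.** *If $|a(\theta_0)|>\tilde V(\theta_0)$, then $\operatorname{spt}\mu_t$ misses $\ell_{\theta_0}$ for all large $t$.*

*Proof.* Put $g^\pm=a\pm\tilde V$ and $g_t^\pm=a_t\pm\tilde V$. Replacing $(w,\phi)$ by $(-w,-\phi)$ if needed, assume $g^+(\theta_0)<0$. By (2), we always have $\dot w\ge-g_t^+$, and
$$\dot w=-g_t^\pm,\qquad\dot\theta=-w\nabla g_t^\pm\qquad\text{when }\pm w>0.$$

By the Sard condition, choose $0<\eta_-<\eta_+<-g^+(\theta_0)$ such that $-\eta_\pm$ is not a critical value of $g^\pm$. Let $O^\pm=\{g^\pm<-\eta_\pm\}$. Then $\theta_0\in O^+$ and $\overline{O^+}\subset O^-$. There is $t_0$ such that, for $t\ge t_0$, we have $|a_t-a|\le\eta_-/2$ everywhere and $\nabla g^\pm\cdot\nabla g_t^\pm>0$ on $\{g^\pm=-\eta_\pm\}$. After $t_0$, therefore:

- No trajectory leaves $(0,\infty)\times O^+$. Inside it $\dot w\ge\eta_+/2$, and on its lateral boundary $g^+$ decreases.
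- No trajectory enters $(-\infty,0)\times O^-$. Inside it $\dot w\ge\eta_-/2$, and on its lateral boundary $g^-$ increases.

A particle in the second set at time $t$ thus had $w<-\eta_-(t-t_0)/2$ at time $t_0$. As $\operatorname{spt}\mu_{t_0}$ is bounded, the support misses the second set from some time $t_1\ge t_0$ on.

Suppose that the support meets the first set at some time $t\ge t_1$. This set is open in $\Omega$, so it has positive mass, and the weights of its particles grow linearly. Take a continuous $\psi:\Theta\to[0,1]$ equal to $1$ on $O^+$ and to $0$ outside $O^-$. No negative weights lie over $O^-$, so $\int\psi\,d\nu_t\to\infty$. This contradicts weak convergence.

Finally, a particle in $\{0\}\times O^+$ enters the first set immediately. So the support misses $\mathbb R\times O^+$ for $t\ge t_1$. ∎

**Proof of sufficiency in Theorem 3.2.** If $K$ has no unknotted hole, the two lemmas give $|a|\le\tilde V$ on $U$, hence on $\Theta$. Put $D=R(f)-\langle R'(f),f\rangle$. By convexity, every $\mu$ satisfies
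$$F(\mu)\ge D+\int(wa+|w|\tilde V)\,d\mu\ge D.$$
On the other hand, (2) gives
$$\frac d{dt}\int\frac{w^2}2\,d\mu_t=R(f_t)-\langle R'(f_t),f_t\rangle-F(\mu_t)\ \longrightarrow\ D-\lim_t F(\mu_t).$$
The integral is nonnegative, so this limit cannot be negative. Therefore $\lim_t F(\mu_t)\le D\le\inf F$. ∎

## B Steering particles with least squares

The velocity field of problem (3) is
$$\sum_j b_j(t)Z_{\phi_j},\qquad b_j(t)=c_j\,(y_j-\mu_t[\phi_j]).$$

We use the following consequence of Grönwall's lemma. For fixed $\psi_j\in C_c^\infty(U)$ and $b\in L^1(\mathbb R_+;\mathbb R^N)$, the flow of $\sum_j b_j(t)Z_{\psi_j}$ has a limit as $t\to\infty$. This *final map* depends continuously on $b\in L^1$, uniformly on compact sets. The required a priori bound on the weights comes from $|\dot w|\le C|b|$.

### B.1 Exponential controls

**Lemma B.1.** *Let $U'\subset U$ be open, and let $\Psi$ be an isotopy whose field is supported in $\mathbb R\times U'$. On any compact set, $\Psi$ is a uniform limit of final maps of fields*
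$$\sum_{j=1}^N je^{-jt}Z_{\psi_j},\qquad N\geq1,\quad\psi_j\in C_c^\infty(U').$$

*Proof.* **Step (i): brackets.** Let $\mathfrak g$ be the Lie algebra generated by the $Z_g$ with $g\in C_c^\infty(U')$. Below, $\psi$ is an arbitrary element of $C_c^\infty(U')$ and $\partial_i=\partial/\partial\theta_i$. When one field in a bracket has compact $\theta$-support in $U'$, the functions defining the other may be cut off away from this support without changing the bracket. We do so tacitly.

We have $Z_1=\partial_w$, $[\partial_w,Z_h]=\nabla h$, and
$$[\nabla h,Z_g]=Z_{\nabla h\cdot\nabla g}-2w\,(\nabla^2h)\nabla g.$$
So $w(\nabla^2h)\nabla g\in\mathfrak g$. Subtracting the cases $(h,g)=(\theta_i^2/2,\theta_i\psi)$ and $(\theta_i^3/6,\psi)$ gives $w\psi\,\partial_i\in\mathfrak g$. Hence $\mathfrak g$ also contains
$$\psi\,\partial_i=[\partial_w,w\psi\,\partial_i]\qquad\text{and}\qquad\psi\,\partial_w=Z_\psi-w\nabla\psi.$$
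The identities
$$[w\partial_i,\,w^k\theta_i\psi\,\partial_i]-[w\theta_i\partial_i,\,w^k\psi\,\partial_i]=2w^{k+1}\psi\,\partial_i,$$
$$[w^k\psi\,\partial_1,\,\theta_1\partial_w]=w^k\psi\,\partial_w-kw^{k-1}\theta_1\psi\,\partial_1$$
now show that $\mathfrak g$ contains every field that is polynomial in $w$ with coefficients in $C_c^\infty(U')$.

**Step (ii): flows.** Let $\mathcal G$ be the group generated by the maps $e^{Z_g}$, $g\in C_c^\infty(U')$. Call a smooth field $Y$ *attainable* if each $e^{tY}$ is a uniform limit of elements of $\mathcal G$ on every compact subset of its domain. The $Z_g$ are attainable.

Attainable fields are stable under scalar multiples and under $C^1_{\rm loc}$ limits. They are also stable under sums and brackets. This follows from the convergence of Euler's method and the locally uniform expansions
$$e^{hY}e^{hY'}=\mathrm{id}+h(Y+Y')+o(h),$$
$$e^{-\sqrt hY'}e^{-\sqrt hY}e^{\sqrt hY'}e^{\sqrt hY}=\mathrm{id}+h[Y,Y']+o(h).$$
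By Step (i) and Bernstein approximation in $w$, every smooth field with compact support in $\mathbb R\times U'$ is attainable. Approximating the field of $\Psi$ by one that is piecewise constant in time, we see that $\Psi$ is a locally uniform limit of elements of $\mathcal G$.

**Step (iii): exponentials.** An element of $\mathcal G$ is the final map of a finite sum $\sum_i\mathbf 1_{[i-1,i]}(t)Z_{g_i}$. The functions $e^{-jt}$, $j\ge1$, span a dense subspace of $L^1(\mathbb R_+)$, by the substitution $x=e^{-t}$ and the density of polynomials in $L^1(0,1)$. Approximate each indicator in this span and collect the terms with the same exponent. ∎

### B.2 Clocks (proof of Theorem 3.1)

Apply Lemma B.1 with $U'=U\setminus\bar B$ and accuracy $\varepsilon/2$ on $K$. This gives $\psi_1,\dots,\psi_N$. Choose $\chi_1,\dots,\chi_N\in C_c^\infty(B;[0,1])$ with disjoint supports, with $\chi_j=1$ on an open ball $B_j$. By the assumption on $B$, the masses $m_j=\mu_0(\mathbb R\times B_j)$ are positive.

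**Step (i): each clock has an asymptotic rate.** Set
$$S_j(s)=\big((e^{sZ_{\chi_j}})_\#\mu_0\big)[\chi_j]-\mu_0[\chi_j].$$
Along a trajectory of $Z_{\chi_j}$, the weight is nondecreasing and $|w|\le r+s$. If $w\le0$ for all $s\ge0$, then $w\chi_j(\theta)/s\to0$. Otherwise $\chi_j(\theta)$ is eventually nondecreasing, with some limit $\chi_\infty$, and $w\chi_j(\theta)/s\to\chi_\infty^2$. Over $B_j$ this limit is $1$. By dominated convergence,

$$S_j(s)/s\to\kappa_j\ge m_j\qquad(s\to\infty). \tag{4}$$

**Step (ii): the problem.** For a large $A$, take in (3)
$$\phi_j=\psi_j+A\chi_j,\qquad c_j=\frac j{A^2\kappa_j},\qquad y_j=\mu_0[\phi_j]+A^2\kappa_j.$$
Then $b_j(0)=j$ and $F(\mu_t)=\frac{A^2}2\sum_j\kappa_jb_j^2/j$. The velocity vanishes near $\mathbb R\times\partial B$, so $\mathbb R\times B$ is invariant. Particles over $B_j$ move vertically with velocity $Ab_j$. Since $-\frac d{dt}F(\mu_t)$ is the mean squared speed,

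$$-\frac d{dt}F(\mu_t)\ge A^2\sum_jm_jb_j^2\ge2\gamma F(\mu_t),\qquad\gamma=\min_j\frac{jm_j}{\kappa_j}. \tag{5}$$

Hence $|b(t)|\le Ce^{-\gamma t}$, with $C$ and $\gamma$ independent of $A$. This proves assertion 1.

**Step (iii): the residuals.** Let $\sigma_j(t)=\int_0^tb_j$, which is bounded independently of $A$. Over the support of $\chi_j$ we have $X_t=e^{A\sigma_j(t)Z_{\chi_j}}$. Outside $\mathbb R\times B$, particles follow $\sum_jb_jZ_{\psi_j}$, so $\mu_t[\psi_j]$ is bounded independently of $A$ and $t$. Therefore
$$\dot\sigma_j=b_j=j\Big(1-\frac{S_j(A\sigma_j)}{A\kappa_j}\Big)+O(A^{-2}).$$
For large $A$, this is positive whenever $\sigma_j=0$, so $\sigma_j\ge0$. By (4), $S_j(A\sigma)/(A\kappa_j)\to\sigma$ uniformly on bounded subsets of $\mathbb R_+$. Thus, as $A\to\infty$ and uniformly in $t$,
$$\dot\sigma_j=j(1-\sigma_j)+o(1),\qquad\sigma_j(0)=0.$$
It follows that $b_j(t)\to je^{-jt}$ uniformly. The bound $|b|\le Ce^{-\gamma t}$ gives convergence in $L^1$. Continuity of the final map proves assertion 2 for large $A$. ∎

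### B.3 Proof of necessity in Theorem 3.2

If the projection of $K$ is not all of $\Theta$, choose a nonzero $\phi_0\in C_c^\infty(U)$ supported away from it. For $F(\mu)=\frac12(1-\mu[\phi_0])^2$, every measure supported in $K$ is stationary, and all the claims hold. Assume from now on that $K$ projects onto $\Theta$.

**Opening the hole.** Let $\Psi$ be an isotopy with $\Psi(K)\cap\ell_{\theta_0}=\emptyset$, $\theta_0\in U$. Its field has compact support, so we can choose a ball $B$ near $\partial U$ as in Theorem 3.1. We have $\theta_0\notin\bar B$, because $\Psi$ fixes the points of $K$ over $\bar B$.

Appendix B.2 gives a problem $F_1$ whose final map $X_\infty$ sends $K$ off $\ell_{\theta_0}$. Choose $\rho>0$ and a nonzero $\phi_0\in C_c^\infty(U\setminus\bar B)$ such that $\mathbb R\times\operatorname{spt}\phi_0$ is at distance greater than $3\rho$ from $X_\infty(K)$. Set
$$F(\mu)=F_1(\mu)+\tfrac12(y_0-\delta\,\mu[\phi_0])^2.$$
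Evaluation on the balls $B_j$ shows that $\phi_0,\dots,\phi_N$ are linearly independent. Hence $\min F=0$ for every $\delta>0$.

**Keeping it open.** For $\beta>0$, call a measure *settled* if:

- it is supported within distance $2\rho$ of $X_\infty(K)$;
- it gives mass at least $m_j/2$ to each $\mathbb R\times B_j$;
- its value of $F_1$ is less than $\beta$.

By the argument for (5), the flow of $F_1$ from a settled measure satisfies $|b(t)|\le C\sqrt\beta\,e^{-\gamma t/2}$. Fix $\beta$ so small that each point of its support moves by less than $\rho$. Such a flow never meets $\mathbb R\times\operatorname{spt}\phi_0$. By uniqueness, it is also the flow of $F$, for any $y_0$ and $\delta$. It converges exponentially fast, with $F\to y_0^2/2$.

**Choice of parameters.** Take $T$ such that the flow of $F_1$ from $\mu_0$ satisfies $F_1(\mu_T)<\beta$ and $|X_T-X_\infty|<\rho$ on $K$. Take $y_0$ so large that
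$$y_0^2/2>(1-\varepsilon)\big(y_0^2/2+F_1(\mu_0)\big).$$
On $[0,T]\times K$, the flow map of $F$ depends continuously on $\delta$ and on the initial measure, by Grönwall's lemma. At $\delta=0$ it is the flow map of $F_1$. The masses of the open sets $\mathbb R\times B_j$ are conserved by the flow and are lower semicontinuous in the initial measure.

So for small $\delta>0$, and for all initializations supported in $K$ and close to $\mu_0$, the flow of $F$ is settled at time $T$. Its initial value is close to $y_0^2/2+F_1(\mu_0)$, and its limiting value is $y_0^2/2$. ∎

## C Holes and knots

**Proof of Corollary 3.3.** A separating set has no hole. Conversely, suppose that a path from $\{-r\}\times\Theta$ to $\{r\}\times\Theta$ avoids $K$. Contract it slightly toward a line $\ell_\theta$, $\theta\in U$, so that it lies in $\mathbb R\times U$. Join its ends horizontally to $(\pm r,\theta)$ and make it polygonal. Then add the two vertical rays, erase the loops and round the corners. The result is a hole.

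After a diffeomorphism $U\cong\mathbb R^n$, a hole is a long knot in $\mathbb R^d$, that is, an embedded line that is standard outside a compact set. For $d\ne3$, every long knot can be deformed to the standard line through embeddings, inside a compact set. For $d=2$ this is the smooth Schoenflies theorem, and for $d\ge4$ it follows from general position; see [3]. The isotopy extension theorem [5, Ch. 8] shows that the hole is unknotted.

Theorem 3.2 now gives the corollary. The example for $d=3$ is Proposition 4.1. ∎

**Proof of Proposition 4.1.** The curve $\tau$ is a hole of $\Sigma_\tau$, so the initialization is unsafe if $\tau$ is unknotted. Suppose that $\tau$ is knotted, and let $\gamma$ be any hole.

Let $E$ be the closure of $([-1,1]\times\Theta)\setminus N$, and let $M=\{|w|\ge1\}\cup N$. Then $E\cup M=\Omega$ and $E\cap M=\Sigma_\tau$. The hole is connected and avoids $\Sigma_\tau$, so it lies in $M\setminus\Sigma_\tau$.

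The group $\pi_1(\Sigma_\tau)\cong\mathbb Z$ is generated by the boundary of the upper disc. The hole crosses the plane $w=1$ algebraically once, and only inside this disc. The generator thus has linking number $\pm1$ with $\gamma$, and has infinite order in $\pi_1(\Omega\setminus\gamma)$. In particular, $\pi_1(\Sigma_\tau)$ injects into both $\pi_1(E)$ and $\pi_1(M\setminus\gamma)$.

By van Kampen's theorem, $\pi_1(\Omega\setminus\gamma)$ is the amalgamated product of these two groups, so it contains $\pi_1(E)$. This is the knot group of $\tau$. It is not cyclic, since only the trivial knot has cyclic group [10, Ch. 4]. The complement of an unknotted hole has fundamental group $\mathbb Z$. Hence every hole is knotted, and Theorem 3.2 applies. ∎

## D Two outputs

We first prescribe the motion of the particles and then construct a loss that generates it. Time starts at $t=1$, at which the particles have law $\mu_0$ and satisfy $|w|,|z|\le r$. Inside the ball of Theorem 4.2, choose two disjoint balls $B_*$ and $B$ with closures in $U$.

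### D.1 The motion over $B_*$

Let $x$ be the distance from $\theta$ to the center of $B_*$. Fix $0<x_0<x_1<x_2<x_3<x_4<1$, all smaller than the radius of $B_*$. Choose smooth radial functions, compactly supported in $B_*$, such that:

- $\chi$ is nonzero, takes values in $[0,1]$, and is supported in $(x_0,x_1)$;
- $e_0=1$ on $[0,x_4]$, and $e_1=e_2=1+x^2/2$ on $[0,x_1]$;
- $e_1\ge0$, $e_1'>0$ on $[x_1,x_2]$, and $e_1=0$ on $[x_3,\infty)$;
- $e_2\ge-1/4$, and $e_2$ is concave on $[x_2,\infty)$, negative on $[x_2,x_4)$ and zero on $[x_4,\infty)$.

Concavity gives $0<|e_2|\le e_2'$ on $[x_2,x_4)$.

Let $\lambda:(0,\infty)\to[0,1]$ be smooth, with $\lambda(4t)=\lambda(t)$, equal to $1$ on some interval and to $0$ on another. Each $[t,4t]$ contains intervals of both kinds, of length at least $ct$. Put
$$p_1(t)=t^{-1/2}\lambda(t),\qquad p_2(t)=t^{-1/2}(1-\lambda(t)),$$
and let $p_0\ge0$ be smooth and supported in $[1,2]$. Then $|\dot p|\le Ct^{-3/2}$. Over $B_*$, move the particles by the field

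$$\nabla\big[w\,(p_0e_0+p_1e_1+p_2e_2)+\delta z\chi\big], \tag{6}$$

and set $y_i(t)=\int we_i\,d\mu_t$.

**Lemma D.1.** *If $\int p_0$ is large and $\delta>0$ is small, then $|z|\le r+2$ at all times and the motion converges in $L^2(\mu_0)$. Moreover, $\dot y_0$ is bounded and integrable, and $|\dot y_1|+|\dot y_2|\le Ct^{-3/2}$.*

*Proof.* Fix $\delta\le1$ with $\delta\log(x_1/x_0)\le1/2$ and $\delta(r+2)\|\chi'\|_\infty\le x_0$.

No particle crosses $x=x_4$, and those with $x\ge x_4$ are at rest after time $2$. The set $x=0$ has no mass. Consider a particle with $0<x<x_4$. On $[1,2]$ we have $\dot w\ge p_0-1$ and $|\dot x|\le Cx$. Given $w_*\ge2$, we can therefore choose $p_0$ so that
$$w(2)\ge w_*+2\sqrt2,\qquad|z(2)|\le r+1,\qquad x(2)\ge c\,x(1).$$

**Step (i): crossing the support of $\chi$.** Let $t_*\ge2$ be the first time at which $x\ge x_1$. Before $t_*$ we have $\dot w\ge t^{-1/2}$, so $w\ge w_*+2\sqrt t$ and
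$$\dot x\ge2x-\delta|z|\,|\chi'(x)|.$$
As long as $|z|\le r+2$, this gives $\dot x\ge x$. The particle then spends time at most $\log(x_1/x_0)$ in $[x_0,x_1]$, so $|z|\le r+3/2$. By continuity, these bounds hold up to $t_*$. Hence $t_*\le C+\log(1/x(1))$. The upper bound on the density yields

$$\mu_0(t_*>t)\le Ce^{-t}. \tag{7}$$

**Step (ii): moving outward.** On $[t_*,16t_*]$ we have $\dot w\ge-t^{-1/2}/4$, so $w\ge w_*$. Both $e_1'$ and $e_2'$ are nonnegative at $x_1$, $x_2$ and $x_3$. A particle with $w>0$ therefore cannot cross these radii inward. In particular, $z$ stays constant.

Take $w_*$ large, depending only on $\lambda,e_1,e_2$. During an interval of $[t_*,4t_*]$ where $\lambda=1$, the particle passes $x_2$. During an interval of $[4t_*,16t_*]$ where $\lambda=0$, it passes $x_3$.

**Step (iii): coming to rest.** For $t\ge16t_*$, use the time $\sigma=\int_{16t_*}^tp_2$. Then
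$$\frac{dw}{d\sigma}=e_2(x),\qquad\frac{dx}{d\sigma}=we_2'(x).$$
While $w>0$, we have $|d(w^2)/d\sigma|\le2\,dx/d\sigma$. So $w^2\ge w_*^2-2\ge1$ at all times, and the particle converges. The speed $we_2'(x)$ is nonincreasing and has integral at most $1$. Thus
$$|e_2(x)|\le we_2'(x)\le1/\sigma.$$
For $t\ge64t_*$ we have $\sigma\ge c\sqrt t$. The particle then contributes nothing to $\dot y_1$, and contributes $p_2|Z_{e_2}|^2\le Ct^{-3/2}$ to $\dot y_2$.

By (7), the particles with $64t_*>t$ have exponentially small mass. Their contributions grow at most polynomially, since $|w|\le C\sqrt t$. This proves the bound on $\dot y_1$ and $\dot y_2$.

Finally, along each trajectory $\dot w$ is uniformly bounded, and the total variation of $w$ is at most $C\sqrt{t_*}$. This bound is in $L^2(\mu_0)$ by (7). The claims on $\dot y_0$ and on convergence follow. ∎

### D.2 A slow clock over $B$

**Lemma D.2.** *For every $\Lambda>0$ there are $\varphi\in C_c^\infty(B;\ell^2)$ and $\bar y\in\ell^2$ with the following property. The gradient flow of $\frac12\|\int w\varphi\,d\mu-\bar y\|^2$ converges in $L^q(\mu_0)$ for all $1\le q<2$, and its residual $f(t)=\int w\varphi\,d\mu_t-\bar y$ satisfies*
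$$f(t)\to0,\qquad-\frac d{dt}\|f(t)\|\ge\Lambda t^{-3/2}.$$

*Proof.* In a compact subset of $B$, place disjoint balls $B_j$, $j\ge0$, with radii proportional to $e^{-\sqrt j}$. Let $\chi_j\in C_c^\infty(B_j;[0,1])$ be rescaled copies of one function, equal to $1$ on the concentric ball of half the radius. Let $m_j$ be the mass over this smaller ball. By the density bounds, $m_j\asymp e^{-n\sqrt j}$, and the mass over $B_j$ is at most $Dm_j$ for a constant $D\ge1$.

For $M\ge8rD$, set
$$\varphi_j=(2^jm_j)^{-1/2}\chi_j,\qquad\bar y_j=\mu_0[\varphi_j]+M2^{-j/2}.$$
Each $C^k$ norm of $\varphi_j$ decays geometrically in $j$, so $\varphi$ is smooth and $\bar y\in\ell^2$. The supports are disjoint, so $\dot f_j=-k_jf_j$, where $k_j=\int|Z_{\varphi_j}|^2d\mu_t\ge2^{-j}$. Consequently
$$|f_j(t)|\le M2^{-j/2}e^{-2^{-j}(t-1)},\qquad\|f(t)\|\le CMt^{-1/2}.$$
Each trajectory converges, because $f_j$ is integrable. Up to time $t$, weights over $B_j$ change by at most $Mm_j^{-1/2}\min\{1,2^{-j}t\}$. Since $\sum_jm_j^{1-q/2}<\infty$, dominated convergence gives convergence in $L^q$.

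The same bound on the weights gives
$$|f_j(t)-f_j(1)|\le D\,2^{-j/2}(2r+M2^{-j}t).$$
For the smallest $j$ with $2^j\ge4Dt$, we obtain $|f_j(t)|\ge M2^{-j/2}/2$. Hence
$$-\frac12\frac d{dt}\|f\|^2\ge k_jf_j^2\ge cM^2t^{-2}.$$
Dividing by $\|f\|$ gives $-\frac d{dt}\|f\|\ge cMt^{-3/2}$, with $c$ independent of $M$. Take $M$ large. ∎

### D.3 Proof of Theorem 4.2

We use the following result [2, Thm. 1.3]. Let $S$ be a subset of a Hilbert space $\mathcal H$. Suppose that $h:S\to\mathbb R$ and $G:S\to\mathcal H$ satisfy
$$h(u)-h(v)-\langle G(v),u-v\rangle\ge\frac1{2L}\|G(u)-G(v)\|^2\qquad(u,v\in S).$$
Then $h$ extends to a convex function on $\mathcal H$ whose gradient is $L$-Lipschitz and equals $G$ on $S$.

The motions of Lemmas D.1 and D.2 take place over disjoint balls. Run them together, leaving the other particles at rest. The resulting curve $\mu_t$ converges in $W_q$ for all $q<2$. In $\mathcal H=\ell^2\times\mathbb R^3$, define
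$$\Gamma(t)=(f(t),y(t)),\qquad G(t)=(f(t),-p(t)),\qquad h(t)=\frac12\|f(t)\|^2-\int_1^tp\cdot\dot y.$$
The curve $\Gamma$ is injective, since $\|f\|$ is strictly decreasing. For $s,t\ge1$,

$$h(s)-h(t)-\langle G(t),\Gamma(s)-\Gamma(t)\rangle=\frac12\|f(s)-f(t)\|^2-\int_t^s(p(u)-p(t))\cdot\dot y(u)\,du. \tag{8}$$

Let $\Delta=|s^{-1/2}-t^{-1/2}|$. Then $\|f(s)-f(t)\|\ge2\Lambda\Delta$ and $|p(s)-p(t)|\le C\Delta$.

The integral in (8) is at most $C\Delta^2$ in absolute value. For components $1$ and $2$, this follows from Lemma D.1. Component $0$ vanishes if $s,t\ge2$, and is $O(|s-t|^2)$ if $s,t\le3$. In the remaining case it is bounded, while $\Delta\ge2^{-1/2}-3^{-1/2}$.

These constants do not depend on $\Lambda$. For large $\Lambda$, the quantity (8) is therefore at least $\frac14\|G(s)-G(t)\|^2$. The extension theorem gives a convex $R_1$, with Lipschitz gradient, such that $R_1'(\Gamma(t))=G(t)$. As $\Gamma(t)$ converges and $G(t)\to0$, the function $R_1$ attains its minimum. Adding a constant, we may assume $R_1\ge0$.

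Let $R_2:\mathbb R\to\mathbb R_+$ be convex, with a Lipschitz derivative equal to $-\delta$ on $[-r-3,r+3]$. Write $e=(e_0,e_1,e_2)$ and set
$$F(\mu)=R_1\Big(\int w\varphi\,d\mu-\bar y,\ \int we\,d\mu\Big)+R_2\Big(\int z\chi\,d\mu\Big).$$
This is a two-output problem with features $\phi=(\varphi,e,\chi)$. Its loss is nonnegative with Lipschitz gradient, so the gradient is bounded on sublevel sets.

Along $\mu_t$, the velocity field of $F$ is (6) over $B_*$, that of Lemma D.2 over $B$, and zero elsewhere. By uniqueness, $\mu_t$ is the gradient flow of $F$. Its limit $\mu_\infty$ satisfies $F(\mu_t)\to F(\mu_\infty)$ and $|\int z\chi\,d\mu_\infty|\le r+2$.

Add to $\mu_\infty$ a small mass at a point $(0,1,\theta)$ with $\chi(\theta)>0$. This leaves the first term of $F$ unchanged and strictly lowers the second. Dividing the measure by its total mass, and multiplying the weights by that mass, gives a probability measure with the same value. Hence $F(\mu_\infty)>\inf F$. ∎
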